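# Sharp convergence rate and bounded path length of discrete first-order algorithms under an $\ell_{2,0}$-norm constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extended discrete first-order algorithm for minimizing a smooth convex function of a matrix when at most $q$ of $k_2$ designated rows may be non-zero. Oda *et al.* (2021) showed that the smallest squared step among the first $M$ iterations is $O(M^{-1})$. Under the same assumptions, we prove a non-asymptotic bound of order $\binom{k_2-1}{q-1}^2\rho^2M^{-2}$, where $\rho$ is the diameter of the iterates. For $2\le q\le (k_2+1)/2$, we show that neither the power of $M$ nor the binomial coefficient can be improved. We also prove that the sum of all the unsquared steps is at most a constant times $\rho$, uniformly in the objective function. No Kurdyka–Łojasiewicz inequality or strong convexity is assumed, and the selected rows may change infinitely often.

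## 1 Introduction

Selecting the variables shared by several responses leads to the problem

$$\min_{\Theta\in\mathbb R^{k\times p}} g(\Theta)\ \text{ subject to }\ \Theta=(\mathcal B',\Xi')',\quad \|\Xi\|_{2,0}\le q. \tag{1}$$

Here $\mathcal B$ consists of $k_1\ge0$ free rows, $\Xi$ consists of the other $k_2=k-k_1$ rows, and $\|\Xi\|_{2,0}$ counts the non-zero rows of $\Xi$. For $p=1$ and $k_1=0$, Bertsimas *et al.* [5] analyzed a projected gradient method called the discrete first-order algorithm (DFA), also known as iterative hard thresholding [3]. Oda *et al.* [17] extended it to (1). For convex $g$ with an $\ell$-Lipschitz gradient and step size $1/L<1/\ell$, their main theorem states that

$$\min_{m\le M}\|\Theta_{m+1}-\Theta_m\|_F^2\le\frac{2\{g(\Theta_1)-g_*\}}{M(L-\ell)},\qquad g_*=\lim_{m\to\infty}g(\Theta_m). \tag{2}$$

The stronger results that we know of either add assumptions or are asymptotic. Linear rates hold under restricted strong convexity (see [13]). Attouch *et al.* [2] proved that bounded iterates have finite length under the Kurdyka–Łojasiewicz (KL) inequality, which smooth convex functions can violate [7]. Dao and Tam [9] obtained local convergence by viewing the feasible set as a union of subspaces. The closest rate is that of Alcantara and Lee [1], who showed for vectors that $g(\Theta_m)-g_*=o(m^{-1})$ if the iterates converge. This makes the left-hand side of (2) $o(M^{-2})$ for each convergent run. However, it applies only after an unquantified identification time, so it gives no uniform bound for a given $M$.

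For a convex feasible set, Böhm and Daniilidis [6] bounded the length of the iterates by a dimensional constant times their diameter (see also [11]). They used the theory of self-contracted curves [8, 15], which requires every step to approach every later iterate. The DFA need not have this property when it changes the selected rows. With an $\ell_0$ penalty the selection eventually stabilizes [14], but under the constraint in (1) it may change forever.

In this paper, we improve (2) without changing the algorithm or the assumptions. First, we determine the worst-case order of its left-hand side in terms of the diameter of the iterates. Second, we bound the total length of the iterates uniformly over all objectives and all patterns of row changes. For this we extend the length bound for self-contracted sequences to sequences that are contracted only within each of finitely many classes of steps.

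Section 2 describes the problem and the algorithm. Section 3 gives the upper bounds, and Section 4 gives worst-case examples. All proofs are collected in the Appendix.

## 2 Optimization problem and algorithm

### 2.1 $\ell_{2,0}$-norm constrained problem

As in [17], $g$ is convex, differentiable and bounded below, and for some $\ell>0$,

$$\|\nabla g(\Theta)-\nabla g(\Phi)\|_F\le\ell\|\Theta-\Phi\|_F\quad\text{for all }\Theta,\Phi. \tag{3}$$

Let $1\le q\le k_2$. For a $q$-element set $S\subset\{1,\dots,k_2\}$, let $V_S$ be the subspace on which the rows of $\Xi$ outside $S$ vanish. The feasible set of (1) is the union of these subspaces. Put

$$K=\binom{k_2}{q},\qquad N=\binom{k_2-1}{q-1},\qquad R=\max_S\operatorname{dist}\Big(\Theta_1,\ \operatorname*{arg\,min}_{V_S}g\Big),$$

where $\Theta_1$ is the initial value, and $R=\infty$ if one of the minima is not attained.

**Example (Multivariate linear regression).** Let $g(\Theta)=(2n)^{-1}\|(Y-Z\Theta)G^{-1/2}\|_F^2$ with $G$ positive definite. Every submodel has a least squares solution. Hence $R<\infty$ for every design $Z$, even when collinearity makes the sublevel sets of $g$ unbounded.

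### 2.2 The extended DFA

We analyze the following algorithm of [17]. We let it run indefinitely, since a stopping rule only truncates the sequence.

> **Algorithm 1.** Take a feasible $\Theta_1$ and $L>\ell$. For $m=1,2,\dots$:
>
> 1. Compute $Z_m=\Theta_m-L^{-1}\nabla g(\Theta_m)$.
> 2. Let $S_m$ index $q$ rows of largest $\ell_2$-norm in the $\Xi$-block of $Z_m$, with ties broken arbitrarily.
> 3. Let $\Theta_{m+1}$ be the orthogonal projection of $Z_m$ onto $V_{S_m}$.

A feasible point is called *stationary* if the update can return it unchanged. This is the $\ell_{2,0}$-constrained first-order stationarity of [17]. We write

$$\mu=\frac{L-\ell}{L},\qquad s_m=\|\Theta_{m+1}-\Theta_m\|_F,\qquad \rho_M=\operatorname{diam}\{\Theta_1,\dots,\Theta_{M+1}\}.$$

Part (a) of the next proposition is from [5, 17], and (b) combines it with the standard three-point inequality [4]. (See Appendix A for the proof.)

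**Proposition 1.** The following hold for every $m$.

(a) $g(\Theta_m)-g(\Theta_{m+1})\ge (L-\ell)s_m^2/2$.

(b) If $n\ge m$, $\Phi\in V_{S_m}$ and $g(\Phi)\le g(\Theta_{n+1})$, then
$$\|\Theta_{m+1}-\Phi\|_F^2+\mu\sum_{i=m}^ns_i^2\le\|\Theta_m-\Phi\|_F^2.$$

(c) $g(\Theta_m)-g(\Theta_{m+1})\le 3Ls_m^2/2$.

## 3 Convergence properties of Algorithm 1

We begin by isolating the geometric content of Proposition 1.

**Definition 1.** Let $x_0,\dots,x_M\in\mathbb R^d$, and let each step $v_m=x_m-x_{m-1}$ carry a label $c_m$. This sequence $P$ is a *$K$-chain* if at most $K$ labels occur and

$$\|x_m-x_n\|^2+\mu\sum_{i=m}^n\|v_i\|^2\le\|x_{m-1}-x_n\|^2\quad\text{whenever } m\le n,\ c_m=c_n. \tag{4}$$

Its length is $\operatorname{len}(P)=\sum_m\|v_m\|$, and $\operatorname{diam}(P)$ is the diameter of its vertex set.

By Proposition 1(b), the points $x_m=\Theta_{m+1}$ with labels $c_m=S_m$ form a $K$-chain in dimension $d=kp$. Although (4) compares only steps with equal labels, it controls the whole sequence. (See Appendix B for the proof.)

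**Proposition 2.** Every $K$-chain $P$ in $\mathbb R^d$ has the following properties.

(a) For $\delta>0$, at most $4K\operatorname{diam}(P)/(\mu\delta)$ steps have length at least $\delta$.

(b) $\operatorname{len}(P)\le\Gamma\operatorname{diam}(P)$, where $\Gamma<\infty$ depends only on $d$, $K$ and $\mu$.

For Algorithm 1, the count in (a) can be refined by examining the iterations at which a row is discarded. (See Appendix C for the proof.)

**Proposition 3.** For $\delta>0$, at most $810N\rho_M/(\mu\delta)$ indices $m\le M$ satisfy $s_m\ge\delta$.

These propositions yield our two main upper bounds. (See Appendix D for the proofs.)

**Theorem 1.** For every $M\ge1$, Algorithm 1 satisfies

$$\min_{m\le M}\|\Theta_{m+1}-\Theta_m\|_F^2\le\left(\frac{\min\{810N,\,4K\}\,L\,\rho_M}{(L-\ell)\,M}\right)^2.$$

**Theorem 2.** There is a constant $\Gamma$, depending only on $kp$, $K$ and $L/\ell$, for which the following hold.

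(a) For every $M$,
$$\sum_{m=1}^M\|\Theta_{m+1}-\Theta_m\|_F\le\Gamma\rho_M.$$

(b) If $R<\infty$, then for every $M$,
$$\sum_{m=1}^M\|\Theta_{m+1}-\Theta_m\|_F\le R\,\min\left\{8\Gamma^2,\ \frac{2K(1+\log M)}{\mu}\right\}.$$

(c) Either $\|\Theta_m\|_F\to\infty$, or $\sum_{m\ge1}s_m<\infty$ and $\Theta_m$ converges to a stationary point. The second alternative holds whenever $R<\infty$.

The constant in Theorem 1 does not involve $p$ or $k_1$. The diameter $\rho_M$ is at most that of the initial feasible sublevel set, and it is also bounded by the right-hand side of Theorem 2(b). If $\rho=\sup_M\rho_M<\infty$, Propositions 1(c) and 3 show that the stopping rule $g(\Theta_m)-g(\Theta_{m+1})<\varepsilon$ of [17] is met within $1+810N\rho\mu^{-1}\{3L/(2\varepsilon)\}^{1/2}$ iterations. Monotonicity alone gives $O(\varepsilon^{-1})$.

The bound (2) comes from the summability of $s_m^2$, whereas Theorem 2 gives the summability of $s_m$. In particular, when $R<\infty$, the average step is $O(M^{-1})$, and not only the smallest one. The proof of Theorem 2 uses only that the sets $V_S$ are closed and convex. It therefore covers projected gradient descent on any union of $K$ closed convex sets.

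For small $M$, (2) may be the smaller bound, and it remains valid. Our value of $\Gamma$ is explicit but very large. We do not claim that this value, or the dependence on $\mu$, is optimal.

## 4 Worst-case studies

The next theorem shows that, for fixed $L/\ell$ and large $M$, Theorem 1 is exact up to a constant factor. (See Appendix E for the proof.)

**Theorem 3.** Let $2\le q\le(k_2+1)/2$, $p\ge1$, $k_1\ge0$ and $L>\ell>0$. For every sufficiently large $M$, there are a function $g$ as in Section 2.1 and a feasible $\Theta_1$ such that, however ties are broken, $R\le1$, $\rho_M\le1$ and

$$\min_{m\le M}\|\Theta_{m+1}-\Theta_m\|_F^2\ge\left(\frac{N}{15M}\right)^2.$$

Consequently $\Gamma\ge N/15$, so the path can be exponentially longer than its diameter. Three further examples delimit the results. (See Appendix F for the proof.)

**Proposition 4.**

(a) Every positive, non-increasing, summable sequence with $s_{m+1}\ge\mu s_m$ is the sequence of step lengths of an instance with $R=\sum s_m$ and $g(\Theta_1)-g_*\le L\sum s_m^2$.

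(b) There is an instance with strongly convex $g$ in which $S_{m+1}\ne S_m$ for all $m$.

(c) If $L=\ell$ is allowed, there is a bounded run with $s_m=\sqrt2$ for all $m$.

In (a), the choice $s_m=(m+m_0)^{-1}\{\log(m+m_0)\}^{-2}$ with large $m_0$ shows that $\sum s_m^r$ can diverge for every $r<1$. Thus the exponent one in Theorem 2 is optimal. Keeping $s_m$ constant up to $M$ and then decreasing it with ratio $\mu$ shows that $g(\Theta_1)-g_*$ alone cannot give an order better than $M^{-1}$. A further quantity such as $\rho_M$ or $R$ is therefore needed.

## Appendix

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product.

## A Proof of Proposition 1

Let $Q_m(\Phi)=g(\Theta_m)+\langle\nabla g(\Theta_m),\Phi-\Theta_m\rangle+\frac L2\|\Phi-\Theta_m\|^2$. This differs from $\frac L2\|\Phi-Z_m\|^2$ by a constant, so $\Theta_{m+1}$ minimizes $Q_m$ over the feasible set. By (3) and convexity,

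$$g(\Phi)+\tfrac{L-\ell}2\|\Phi-\Theta_m\|^2\le Q_m(\Phi)\le g(\Phi)+\tfrac L2\|\Phi-\Theta_m\|^2.$$

Part (a) follows from $Q_m(\Theta_{m+1})\le Q_m(\Theta_m)$.

For $\Phi\in V_{S_m}$, strong convexity gives $Q_m(\Phi)\ge Q_m(\Theta_{m+1})+\frac L2\|\Phi-\Theta_{m+1}\|^2$. Hence

$$g(\Theta_{m+1})-g(\Phi)+\tfrac{L-\ell}2s_m^2\le\tfrac L2\left(\|\Theta_m-\Phi\|^2-\|\Theta_{m+1}-\Phi\|^2\right).$$

By (a), $g(\Theta_{m+1})-g(\Phi)\ge\frac{L-\ell}2\sum_{i=m+1}^ns_i^2$, which proves (b).

For (c), choose $S$ with $\Theta_m\in V_S$. Let $\alpha$ be the norm of the rows $S\setminus S_m$ of $\Theta_m$, and let $\alpha'$ be that of the rows $S_m\setminus S$ of $\Theta_{m+1}$. Then $\alpha^2+\alpha'^2\le s_m^2$. The two index sets have equal size, so the rows $S\setminus S_m$ of $Z_m$ have norm at most $\alpha'$. By convexity,

$$g(\Theta_m)-g(\Theta_{m+1})\le L\langle\Theta_m-Z_m,\Theta_m-\Theta_{m+1}\rangle\le L(s_m^2+\alpha\alpha')\le\tfrac32Ls_m^2.\qquad\square$$

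## B Proof of Proposition 2

### B.1 Proof of (a)

We may assume that $\rho=\operatorname{diam}(P)>0$. Fix a label, and let $t_1,\dots,t_n$ be the lengths, in order, of its steps of length at least $\delta$. Put $E_i=t_i^2+\dots+t_n^2$ and $\gamma=\mu^2/(4\rho^2)$.

Applying (4) to the $i$-th and the last of these steps gives $\mu E_i\le2\rho t_i$, that is, $t_i^2\ge\gamma E_i^2$. Therefore $1/E_1\ge\gamma$, and $1/E_{i+1}-1/E_i=t_i^2/(E_iE_{i+1})\ge\gamma$ for $i<n$. It follows that

$$(n-i+1)\delta^2\le E_i\le1/(\gamma i).$$

Taking $i=\lceil n/2\rceil$ gives $n\le4\rho/(\mu\delta)$. Summing over the labels proves (a). $\square$

### B.2 Proof of (b)

We use induction on the number of labels and on the number of directions in which the motion is not yet controlled. An induction over directions was used for self-contracted curves in [19]. The final iteration over scales is a familiar device from regularity theory.

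A *subchain* consists of consecutive steps and their endpoints. Subchains and rescalings of $K$-chains are $K$-chains. If $m\le n$, $c_m=c_n$ and $\|x_n-y\|\le\epsilon$, then (4) gives

$$\|x_m-y\|^2-\|x_{m-1}-y\|^2\le2\langle v_m,x_n-y\rangle\le2\epsilon\|v_m\|. \tag{B.1}$$

Put $\nu=2^{K+1}d$ and $T(\epsilon)=(K/\mu)(64/\epsilon)^\nu$.

**Lemma B.1.** Let $0<\epsilon<1$. A $K$-chain of diameter at most $1$ and length at least $T(\epsilon)$ has a subchain with length in $[1,2]$ and diameter at most $\epsilon$.

*Proof.* Put $r_0=\epsilon/2$, $r_{i+1}=r_i^2/32$ and $\eta=r_{K+1}$. Then $T:=T(\epsilon)=(K/\mu)(32/\eta)^d$. Using a maximal $\eta/2$-separated set, partition the vertices into at most $(5/\eta)^d$ cells of diameter at most $\eta$.

Call a step *exceptional* if its length is at least $\eta$, or if no later step has the same label and ends in the same cell. By (a), the number of exceptional steps is at most

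$$4K/(\mu\eta)+K(5/\eta)^d\le5T/16.$$

Every step has length at most $1$. Cutting greedily therefore produces more than $(T-1)/2\ge5T/16$ consecutive subchains with length in $[1,2]$. One of them, $P'$, has no exceptional step. Thus, for each step of $P'$, some step after $P'$ has the same label and ends in the same cell.

Let $z$ be the first vertex of $P'$. For each label $c$ in $P'$, let $d_c$ be the minimum of $\|x_m-z\|$ over the steps $m$ of $P'$ with that label. Among the $K+1$ intervals $(r_{i+1},r_i]$, $0\le i\le K$, fix one containing no $d_c$.

If a step $m$ of $P'$ has $\|x_m-z\|\le r_i$, then $d_{c_m}\le r_{i+1}$. Hence a step after $P'$ with label $c_m$ ends within $r_{i+1}+\eta\le2r_{i+1}$ of $z$. By (B.1),

$$\|x_m-z\|^2\le\|x_{m-1}-z\|^2+4r_{i+1}\|v_m\|.$$

Suppose that $m$ is the first step of $P'$ with $\|x_m-z\|>r_i$. Summing over the preceding steps gives $\|x_{m-1}-z\|^2\le8r_{i+1}=r_i^2/4$. Then $\|x_m-z\|\le r_i/2+\eta\le r_i$, a contradiction. Thus $\operatorname{diam}(P')\le2r_i\le\epsilon$. $\square$

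For a subspace $W$ with orthogonal projection $\Pi_W$, put $\operatorname{len}_W(P)=\sum_m\|\Pi_Wv_m\|$. For $0\le K'\le K$ and $0\le j\le d$, call $B\ge1$ *admissible for $(K',j)$* if

$$\operatorname{len}(P)\le B\{\operatorname{diam}(P)+\operatorname{len}_W(P)\} \tag{B.2}$$

for every $K'$-chain $P$ and every $W$ of codimension $j$. Every $B\ge1$ is admissible if $K'=0$ or $j=0$. We need an admissible constant for $(K,d)$.

Let $K',j\ge1$, and suppose that $B$ is admissible for both $(K'-1,j)$ and $(K',j-1)$. Put

$$\theta=\frac1{120B},\qquad T_1=T(\theta),\qquad\epsilon=\frac1{100T_1},\qquad T_2=T(\epsilon).$$

Then $\epsilon\le\theta$ and $T_2\ge T_1$. Fix $W$ of codimension $j$.

**Lemma B.2.** Let a $K'$-chain $P$ be the concatenation of $P_1,P_2,P_3$. Suppose that, for some $\rho>0$,

$$\operatorname{diam}(P)\le\rho,\qquad\operatorname{len}_W(P)\le\theta\rho,\qquad\min\{\operatorname{len}(P_1),\operatorname{len}(P_3)\}\ge T_2\rho.$$

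Then $\operatorname{diam}(P_2)\le\rho/2$.

*Proof.* Rescale so that $\rho=1$. By Lemma B.1, $P_3$ has a subchain of length at least $1$ and diameter at most $\epsilon$. Since $B(\epsilon+\theta)<1$, this subchain is not a $(K'-1)$-chain, so it contains every label of $P$. Let $y$ be one of its vertices. Then (B.1) holds with this $y$ and this $\epsilon$ for every step of $P_1P_2$.

We claim that every subchain of $P_1P_2$ of length at least $T_1$ has a vertex at distance less than $1/8$ from $y$. Otherwise, Lemma B.1 gives a subchain $P'$ of $P_1P_2$ with length in $[1,2]$ and diameter at most $\theta$, whose first vertex $z$ satisfies $1/8\le\|y-z\|\le1$. Put $u=y-z$.

For a step of $P'$, expanding (B.1) gives $\langle v_m,y-x_{m-1}\rangle\ge-\epsilon\|v_m\|$, and hence $\langle v_m,u\rangle\ge-2\theta\|v_m\|$. Summing over $P'$,

$$\sum|\langle v_m,u\rangle|\le\Big\langle\sum v_m,u\Big\rangle+4\theta\operatorname{len}(P')\le9\theta.$$

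Since $u$ is a sum of steps of $P$, we have $\|\Pi_Wu\|\le\theta$. Thus $u'=u-\Pi_Wu$ satisfies $\|u'\|\ge1/10$ and $\sum|\langle v_m,u'\rangle|\le11\theta$. The space $W'=W\oplus\mathbb Ru'$ has codimension $j-1$, and $\operatorname{len}_{W'}(P')\le111\theta$. Now (B.2) gives $1\le112B\theta<1$. This contradiction proves the claim.

In particular, $P_1$ has a vertex at distance less than $1/8$ from $y$. Given a vertex $x_n$ of $P_2$, take the largest $m\le n$ with $\|x_m-y\|<1/8$. By the claim, the steps from $x_m$ to $x_n$ have total length at most $T_1+1$. Summing (B.1) over them gives

$$\|x_n-y\|^2\le\tfrac1{64}+2\epsilon(T_1+1)\le\tfrac1{64}+\tfrac1{25}<\tfrac1{16}.$$

Hence $\operatorname{diam}(P_2)\le1/2$. $\square$

Put $A=4T_2$ and $B'=36A/\theta$. We show that $B'$ is admissible for $(K',j)$. Suppose instead that a $K'$-chain $P$ has

$$\Lambda:=\operatorname{len}(P)>B'\{\operatorname{diam}(P)+\operatorname{len}_W(P)\}.$$

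Delete its zero steps, and represent the others by consecutive closed intervals of lengths $\|v_m\|$ covering $[0,\Lambda]$. Let $w=\|\Pi_Wv_m\|/\|v_m\|$ in the interior of the $m$-th interval, and $w=0$ elsewhere. Then $\int w=\operatorname{len}_W(P)$.

By the Hardy–Littlewood inequality [18, Chapter 3], the set where the maximal function of $w$ exceeds $a>0$ has measure at most $3a^{-1}\int w$. For $a=\theta/(4A)$, this is less than $\Lambda/3$. Hence some $t\in(\Lambda/3,2\Lambda/3)$ satisfies

$$\int_{t-r}^{t+r}w\le\frac{\theta r}{2A}\quad\text{for all }r>0. \tag{B.3}$$

Let $l_i=2^{-i}\Lambda/3$, and let $P^{(i)}$ consist of the steps whose intervals meet $[t-l_i,t+l_i]$. We prove by induction that $\operatorname{diam}(P^{(i)})\le l_i/A$. The case $i=0$ holds because $B'\ge3A$.

Assume the bound for $i$, and put $\rho=l_i/A$. Every step of $P^{(i)}$ has length at most $\rho\le l_i$, so (B.3) with $r=2l_i$ gives $\operatorname{len}_W(P^{(i)})\le\theta\rho$. The parts of $P^{(i)}$ before and after $P^{(i+1)}$ each have length at least $l_i/2-\rho\ge T_2\rho$. Lemma B.2 now gives the bound for $i+1$.

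Thus $\operatorname{diam}(P^{(i)})\to0$. This is impossible, because a step whose interval contains $t$ has positive length and belongs to every $P^{(i)}$. Therefore $B'$ is admissible.

Finally, if $B\ge10^4K/\mu$, then $T_1\le B^{2\nu+1}$, $T_2\le B^{2\nu^2+2\nu+1}$ and $B'\le B^3T_2\le B^{3\nu^2}$, since $\nu\ge4$. Induction on $K'+j$ proves (b) with

$$\Gamma=(10^4K/\mu)^{(3\nu^2)^{K+d}}.\qquad\square$$

## C Proof of Proposition 3

We use the skew set-pair inequality of Frankl [10] and Kalai [12]. It states that if $|A_i|=a$, $|B_i|=b$ and $A_i\cap B_i=\emptyset$ for $1\le i\le n$, and $A_i\cap B_j\ne\emptyset$ for $i<j$, then $n\le\binom{a+b}{a}$.

Put $f=g/L$ and $\rho=\rho_M$. Since $f$ is convex with a $1$-Lipschitz gradient, we have [16, Theorem 2.1.5]

$$f(\Theta)-f(\Phi)+\tfrac12\|\nabla f(\Theta)-\nabla f(\Phi)\|^2\le\langle\nabla f(\Theta),\Theta-\Phi\rangle. \tag{C.1}$$

In particular, $\Theta\mapsto\Theta-\nabla f(\Theta)$ is non-expansive. With $\Pi_S$ denoting the projection onto $V_S$, it follows that

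$$\tau_m:=\|\Pi_{S_m}\nabla f(\Theta_{m+1})\|=\|\Pi_{S_m}(Z_m-Z_{m+1})\|\le s_m.$$

If $S_{m+1}=S_m$, then step $m+1$ is a gradient step within $V_{S_m}$. In that case

$$s_{m+1}=\tau_m\le s_m,\qquad f(\Theta_{m+1})-f(\Theta_{m+2})\ge s_{m+1}^2/2. \tag{C.2}$$

Let $\mathcal M=\{m\le M:\delta\le s_m<2\delta\}$. It suffices to prove $|\mathcal M|\le405N\rho/(\mu\delta)$ and then sum over $\delta,2\delta,4\delta,\dots$. We may assume $\delta\le\rho$.

**Step 1: a single phase.** A *phase* is a maximal interval of $\{1,\dots,M\}$ on which $S_m$ is constant. Suppose that a phase contains $n\ge1$ elements of $\mathcal M$, the first being $m$ and the last $m'$. By (C.2) and convexity,

$$(n-1)\delta^2/2\le f(\Theta_{m+1})-f(\Theta_{m'+1})\le\tau_m\rho\le2\delta\rho.$$

Hence $n\le5\rho/\delta$.

**Step 2: the end of a phase.** From now on, we consider only phases that meet $\mathcal M$ and do not contain $M$. For such a phase $I$ with last index $n$, put $S_I=S_n$, $\Phi_I=\Theta_{n+1}$ and $\sigma_I=s_{n+1}$. By (C.2), $\tau_n<2\delta$. Let $\gamma_I$ be the largest row norm in the $\Xi$-block of $\nabla f(\Phi_I)$.

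Outside $S_I$, the rows of $Z_{n+1}$ equal those of $-\nabla f(\Phi_I)$. Iteration $n+1$ selects at least one of them, and each one selected is a row of $\Theta_{n+2}-\Theta_{n+1}$. Since the largest rows are selected, all these rows have norm at most $\sigma_I$. Therefore

$$\gamma_I\le\max\{\sigma_I,\tau_n\}\le\rho. \tag{C.3}$$

Choose $b\in S_I\setminus S_{n+1}$, and put $J_I=S_I\setminus\{b\}$. Row $b$ of $Z_{n+1}$ is no larger than a newly selected row, so its norm is at most $\gamma_I$. Thus row $b$ of $\Phi_I$ has norm at most $\gamma_I+2\delta$.

**Step 3: comparing phases.** Call $I$ a *predecessor* of a later phase $I'$ if $J_{I'}\subset S_I$. In that case, $\Phi_{I'}$ has at most one non-zero row outside $S_I$, and this row has norm at most $\gamma_{I'}+2\delta$. Hence

$$\langle\nabla f(\Phi_I),\Phi_I-\Phi_{I'}\rangle\le2\delta\rho+\gamma_I(\gamma_{I'}+2\delta)\le4\delta\rho+\gamma_I\gamma_{I'}.$$

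Let $E(I,I')$ be the sum of $s_m^2$ over the steps from $\Phi_I$ to $\Phi_{I'}$. We combine (C.1), Proposition 1(a) and $|\gamma_I-\gamma_{I'}|\le\|\nabla f(\Phi_I)-\nabla f(\Phi_{I'})\|$ to obtain

$$\mu E(I,I')+(\gamma_I-2\gamma_{I'})^2\le8\delta\rho+3\gamma_{I'}^2. \tag{C.4}$$

We claim that $I'$ and its predecessors together contain at most $400\rho/(\mu\delta)$ elements of $\mathcal M$. By Step 1, we may assume that $I'$ has an earliest predecessor $I_0$.

If $\gamma_{I'}^2\le128\delta\rho$, then $\mu E(I_0,I')\le392\delta\rho$. The count is therefore at most $392\rho/(\mu\delta)+5\rho/\delta$, as required.

If $\gamma_{I'}^2>128\delta\rho$, the right-hand side of (C.4) is less than $(7\gamma_{I'}/4)^2$. Every predecessor then has $\gamma_I>\gamma_{I'}/4>2\delta$, so $\sigma_I>\gamma_{I'}/4$ by (C.3). Each $\sigma_I^2$ is a separate term of $E(I_0,I')$. Hence there are at most $49/\mu$ predecessors, and Step 1 proves the claim.

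**Step 4: counting.** For $n\in\mathcal M$ outside the last phase, let $J_n=J_I$, where $I\ni n$. By Step 3, at most $\chi=\lfloor400\rho/(\mu\delta)\rfloor$ such indices $m\le n$, including $n$ itself, satisfy $J_n\subset S_m$. We can therefore partition these indices greedily into $\chi$ classes so that $J_n\not\subset S_m$ whenever $m<n$ lie in the same class.

Apply the set-pair inequality with $A_m=\{1,\dots,k_2\}\setminus S_m$ and $B_m=J_m$. Each class has at most $\binom{k_2-1}{q-1}=N$ elements. Adding the last phase gives $|\mathcal M|\le N\chi+5\rho/\delta\le405N\rho/(\mu\delta)$. $\square$

## D Proofs of Theorems 1 and 2

Theorem 1 is trivial if $\delta=\min_{m\le M}s_m$ is zero. Otherwise, it follows from Propositions 2(a) and 3 with this $\delta$. Theorem 2(a) is Proposition 2(b).

### D.1 Proof of Theorem 2(b)

Put $\Lambda=\sum_{m\le M}s_m$. For $m\le M$, let $\Phi$ minimize $g$ on $V_{S_m}$ with $\|\Phi-\Theta_1\|\le R$. Apply Proposition 1(b) with the last $n\le M$ such that $S_n=S_m$. Moving the center from $\Phi$ to $\Theta_1$, as in (B.1), gives

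$$\|\Theta_{m+1}-\Theta_1\|^2-\|\Theta_m-\Theta_1\|^2\le2Rs_m-\mu\sum_{m\le i\le M,\ S_i=S_m}s_i^2. \tag{D.1}$$

Dropping the last term and summing shows that $\|\Theta_m-\Theta_1\|^2\le2R\Lambda$ for $m\le M+1$. Thus $\Lambda^2\le\Gamma^2\rho_M^2\le8\Gamma^2R\Lambda$, which is the first bound.

Next, let $n_i=|\{m\le i:S_m=S_i\}|$. Summing (D.1) over $m\le M$ gives $\mu\sum n_is_i^2\le2R\Lambda$. By the Cauchy–Schwarz inequality,

$$\Lambda^2\le\sum_{i\le M}n_is_i^2\sum_{i\le M}\frac1{n_i}\le\frac{2R\Lambda}{\mu}K(1+\log M).\qquad\square$$

### D.2 Proof of Theorem 2(c)

We use a trapping argument of the kind found in [9]. If $\|\Theta_m\|\not\to\infty$, there is a limit point $\Phi$, which is feasible. Proposition 1(a) gives $s_m\to0$ and $g(\Phi)\le g(\Theta_m)$ for all $m$.

Choose $r>0$ so that every $V_S$ within distance $2r$ of $\Phi$ contains $\Phi$. Choose $m_0$ with $\|\Theta_{m_0}-\Phi\|<r$ and $s_m<r$ for all $m\ge m_0$. By induction and Proposition 1(b), for all $m\ge m_0$ we have $\Phi\in V_{S_m}$ and $\|\Theta_{m+1}-\Phi\|\le\|\Theta_m-\Phi\|$. Hence $\Theta_m\to\Phi$, and (a) gives $\sum s_m<\infty$.

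For feasible $\Psi$, pass to the limit in $\|\Theta_{m+1}-Z_m\|\le\|\Psi-Z_m\|$. This shows that $\Phi$ is a nearest feasible point to $\Phi-L^{-1}\nabla g(\Phi)$, so $\Phi$ is stationary. Finally, if $R<\infty$, the iterates are bounded by (b). $\square$

## E Proof of Theorem 3

It suffices to treat $p=1$ and $k_1=0$. In the general case, let $g$ depend only on the first column of $\Xi$, and start all other entries at zero. Let $e_j$ be the standard basis vectors of $\mathbb R^{k_2}$.

**Step 1: a sequence of supports.** Take a ground set of size $n\ge r+1$, a tuple $J_1$ of $r$ distinct elements, and an $(r+1)$-set $F_1\supset J_1$. We construct tuples $J_i$, $1\le i\le\binom{n-1}r$, each obtained from the preceding one by replacing one entry. With $F_i=J_{i-1}\cup J_i$ for $i\ge2$, they will satisfy

$$J_i\not\subset F_j\quad\text{for }j<i. \tag{E.1}$$

If $r=0$ or $n=r+1$, take $J_1$ alone. Otherwise, choose $a\notin F_1$ and run the construction for $(n-1,r)$ without $a$. Let $J$ be its final tuple. Replace the last entry of $J$ by $a$ and keep that entry fixed. On the other entries, run the construction for $(n-1,r-1)$ without $a$, with the $r$-set $J$ in the role of $F_1$.

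Property (E.1) holds within each part by induction. It holds between the parts because every tuple of the second contains $a$. For $r\ge1$, the first entry is replaced exactly $\binom{n-2}{r}$ times. This is immediate for $r=1$ or $n=r+1$, and follows from Pascal's rule otherwise.

Now take $n=k_2$ and $r=q-1$, which gives $N$ tuples. Define $J_0$ by replacing the first entry of $J_1$ with the remaining element of $F_1$. Let $a_i$ be the entering index and $b_i$ the leaving index from $J_{i-1}$ to $J_i$. By (E.1), $a_{i+1}\notin F_i$. At least $\binom{k_2-2}{q-1}\ge N/2$ of the replacements concern the first entry.

**Step 2: a polygon.** Let $\omega_i$ equal $1$ at the first index of $J_i$, $q^{-1/2}$ at its other indices, and zero elsewhere. For large $\lambda$, put

$$v_i=e_{a_i}-e_{b_i},\qquad w_i=e_{a_i}+2\lambda e_{a_{i+1}},$$

and define the polygon $y_1,z_1,y_2,\dots,y_N,z_N$ by

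$$y_1=\omega_0+2\lambda^{-1}e_{a_1},\qquad z_i=y_i+t_iv_i,\qquad y_{i+1}=z_i+\lambda^{-2}w_i,$$

where $t_i$ is entry $b_i$ of $y_i$. These vectors are non-negative, and the supports of $y_i$ and $z_i$ are $F_i$ and $J_i$. As $\lambda\to\infty$, we have $y_i\to\omega_{i-1}$ and $z_i\to\omega_i$. In particular, $t_i\to1$ for at least $N/2$ indices $i$.

**Step 3: the objective.** Define affine functions $h_i(x)=\beta_i-\langle u_i,x\rangle$ by

$$u_i=v_i+\lambda\sum_{j\notin F_i}e_j+\lambda e_{a_{i+1}},\qquad\beta_1=0,\qquad h_{i+1}(y_{i+1})=h_i(y_{i+1}),$$

omitting the last term of $u_N$. The restrictions of $u_i$ to $F_i$ and $F_{i+1}$ are $v_i$ and $w_i$. Therefore $\beta_{i+1}-\beta_i=\langle v_{i+1}-w_i,y_{i+1}\rangle$, which stays bounded and is at most $-4+o(1)$ as $\lambda\to\infty$.

At every vertex, $h_j\le\beta_j+1+o(1)$. At $y_i$ and $z_i$, we have $h_i\ge\beta_i-1-o(1)$, and hence $h_i>h_j$ for $j>i$. For $j<i$, (E.1) shows that $h_j\to-\infty$ at $z_i$ and $y_{i+1}$. We can thus fix $\lambda\ge2$ so that:

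- At $z_i$ only $h_i$ is maximal, at $y_1$ only $h_1$ is maximal, and at $y_{i+1}$ exactly $h_i$ and $h_{i+1}$ are maximal.
- The polygon lies in the ball $\|x\|<3/2$, and $\sum t_i>N/3$.

Let $h(x)=\max\{h_1(x),\dots,h_N(x),\kappa(\|x\|-2)\}$. Choose $\kappa$ so large that the last function is strictly below $h$ on the polygon and exceeds $h(0)+1$ for $\|x\|\ge3$. The function $h$ is convex, Lipschitz and bounded below.

Put $\delta=N/(3M)$. From now on, $M\to\infty$ with all other quantities fixed. For a smooth probability density $\varphi$ supported in the unit ball, set

$$g(x)=L\delta\int h(x-\sqrt\delta\,y)\varphi(y)\,dy.$$

Then $g$ is convex and bounded below. Its gradient is $O(\sqrt\delta)$-Lipschitz, so (3) holds for large $M$. Its minimum on each $V_S$ is attained in the ball $\|x\|\le3$. Algorithm 1 thresholds $x+\delta U(x)$, where $U(x)$ is an average of $-\nabla h$ over the ball of radius $\sqrt\delta$ about $x$.

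**Step 4: the iterates.** Put $\psi_i=h_i-h_{i-1}$ and $C=1+\max_i\|u_i-u_{i-1}\|$. Since the $h_i$ are affine, the comparisons at the vertices give the following in fixed neighborhoods of the edges:

- Near $[y_i,z_i]$, we have $U=u_i$ wherever $\psi_i\ge C\sqrt\delta$. No condition is needed for $i=1$.
- Near $[z_i,y_{i+1}]$, $U$ is a convex combination of $u_i$ and $u_{i+1}$. It equals $u_i$ wherever $\psi_{i+1}\le-C\sqrt\delta$.

On $V_{F_{i+1}}$, the gradient of $\psi_{i+1}$ is $w_i-v_{i+1}$. Since $\langle w_i,v_{i+1}\rangle\in\{2\lambda-1,2\lambda\}$,

$$\langle w_i-v_{i+1},w_i\rangle\ge1,\qquad\langle w_i-v_{i+1},v_{i+1}\rangle\ge1. \tag{E.2}$$

Start at $y_1$. We show inductively that, for each $i$, some iterate lies in $V_{F_i}$, is within $O(\sqrt\delta)$ of $y_i$, and satisfies $\psi_i\ge C\sqrt\delta$ if $i\ge2$.

At such an iterate, $U=u_i$. The entries of $x+\delta U$ outside $F_i$ are at most $2\lambda\delta$ in absolute value, and those in $J_i$ are bounded away from zero. Hence the steps equal $\delta v_i$ as long as entry $b_i$ of $x+\delta U$ exceeds $2\lambda\delta$. By (E.2), they preserve the condition on $\psi_i$. There are $\{t_i+o(1)\}/\delta$ such steps.

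Let $i<N$. Entry $b_i$ decreases by $\delta$ per step. It is therefore replaced by entry $a_{i+1}$, of size $2\lambda\delta$, in the next iteration, or one iteration later in case of a tie. The resulting iterate is within $O(\sqrt\delta)$ of $z_i$.

While $\psi_{i+1}\le-C\sqrt\delta$, entry $a_{i+1}$ of $x+\delta U$ is at least $4\lambda\delta$, and the entries outside $F_{i+1}$ are at most $\lambda\delta$ in absolute value. The steps then equal $\delta w_i$. By (E.2), this stage ends within $O(\sqrt\delta)$ of $y_{i+1}$.

Near $y_{i+1}$, all entries in $F_{i+1}$ are bounded away from zero. Each step is thus $\delta$ times a convex combination of $w_i$ and $v_{i+1}$, and increases $\psi_{i+1}$ by at least $\delta$. After $O(\delta^{-1/2})$ steps, of total length $O(\sqrt\delta)$, we have $\psi_{i+1}\ge C\sqrt\delta$. This completes the induction.

Every step described changes some entry by at least $\delta$. For large $M$, there are at least $N/(3\delta)=M$ of them. Hence $\min_{m\le M}s_m\ge N/(3M)$, while $R\le5$ and $\rho_M\le5$. Replacing $g(x)$ by $g(5x)/25$ and $y_1$ by $y_1/5$ preserves (3) and divides all distances by $5$. $\square$

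## F Proof of Proposition 4

**(a)** Put $x_m=\sum_{i\ge m}s_i$. Let $\phi'$ be the odd function with $\phi'(x_m)=Ls_m$ that is affine between consecutive $x_m$ and constant beyond $x_1$. Its slopes $L(s_m-s_{m+1})/s_m$ lie in $[0,\ell]$. Take $g(\Theta)=\phi(\Xi_{11})$, and start with $\Xi_{11}=x_1$ and all other entries zero. This entry runs through $x_1,x_2,\dots$. Moreover, $R=x_1$ and $\phi(x_1)-\phi(0)\le L\sum s_m^2$.

**(b)** Let $p=k_1=q=1$, $k_2=2$ and $\zeta=1-\ell/(2L)$. Put $x_m=\zeta^m(1,\epsilon,0)'$ for odd $m$ and $x_m=\zeta^m(1,0,\epsilon)'$ for even $m$. Then $w_m=L(\zeta x_m-x_{m+1})$ is $O(\epsilon\zeta^m)$. Take a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$, and set

$$g(x)=\frac\ell4\|x\|^2+\sum_{m\ge1}\langle w_m,x-x_m\rangle\,\chi\!\left(\frac{3(x-x_m)}{(1-\zeta)\zeta^m}\right).$$

The summands have disjoint supports, and their Hessians are uniformly $O(\epsilon)$. For small $\epsilon>0$, $g$ is therefore strongly convex and satisfies (3). Since $x_m-L^{-1}\nabla g(x_m)=x_{m+1}$, the selected row alternates forever.

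**(c)** Let $p=q=1$, $k_1=0$, $k_2=2$ and $g(x)=\frac\ell2\|x-(1,1)'\|^2$. If $L=\ell$, every $Z_m$ equals $(1,1)'$, so the iterates may alternate between $(1,0)'$ and $(0,1)'$. $\square$
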